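# Data-Driven Distributionally Robust Chance Constraints with Time-Varying Moments: Long-Run Guarantees from a Quasi-Newton Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based methods replace a linear chance constraint by one second-order cone constraint built from the sample mean and covariance. This suits sequential decision problems, but the guarantees assume identically distributed data. We consider a sequence of convex programs, each with one linear chance constraint in $m$ random variables, whose mean and covariance may change at every step and may depend on the program. In this setting, estimating the moments from the samples alone can cost a factor of order $m$ in the risk level, even when the right-hand side is tuned by feedback.

We remove this factor with a quasi-Newton update of the moments. On every data sequence, any $W$ consecutive steps contain at most $\alpha W+O(m^2\ell/\varepsilon)$ violations, where $\ell$ is logarithmic in the parameters and in the magnitude of the data. Suppose also that the conditional second moments lie below an unknown matrix that dominates the initial estimate and shrinks only slowly. Then, on average over time, the method is within a factor $1+O(\varepsilon)$ in risk level of the distributionally robust constraint that knows this matrix. No support bound, higher moment or independence is needed. For fixed $\varepsilon$, the required horizon of order $m^2/\alpha$ is optimal up to a logarithm.

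## 1 Introduction

In energy management, process control and repeated betting, an optimization problem with an uncertain linear constraint is solved at every time step. Violations are tolerated with probability $\alpha$. If the mean and covariance of the uncertainty are known, the constraint holds for every compatible distribution exactly when the decision keeps a margin of $\sqrt{(1-\alpha)/\alpha}$ standard deviations [2, 3]. This safety factor does not depend on the dimension.

In practice the moments are unknown, and they move. They can also move together with the optimization problem: the weather that changes a dispatch problem changes the forecast errors as well. We ask whether the dimension-free safety factor survives in this situation, at the computational cost of a moment-based method.

### 1.1 Data-Driven Chance-Constrained Optimization

For independent and identically distributed (i.i.d.) samples with bounded support, confidence regions for the moments were developed in [3, 4]. Comden, Zamzam and Bernstein [1] absorb the confidence level into $\alpha$ and obtain a constraint that converges to the one with known moments. They name time-varying means and covariances as a direction for future work, and that is the question studied here. Empirical Chebyshev inequalities [5, 6] dispense with the support but keep the i.i.d. assumption. The scenario approach has been extended to distributions that drift by known amounts in Wasserstein distance [7].

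A second line of work controls the frequency of violations by feedback. It includes adaptive constraint tightening in predictive control [8, 9], adaptive conformal inference [10], and a recent extension to conditional value-at-risk [11]. These methods adjust a scalar margin or risk level. Theorem 8 shows that rescaling the decision cannot repair an ambiguity set of the wrong shape.

Online convex optimization with long-term constraints compares the cost with that of a fixed decision [12, 13], or of a sequence of decisions with small total movement [14]. The robust optimum of a changing program can move at every step, so those bounds do not cover it. Forecasts made accurate specifically for the decisions they induce are studied in [15], and our method is in that spirit.

Our update is a BFGS update. Analyzing it through a trace and a determinant is due to Powell [16] and to Byrd and Nocedal [17]. Quasi-Newton updates are viewed as matrix learning algorithms in [18, 19]. What is new here is the choice of the update direction and the meaning that the two quantities then acquire: the determinant counts violations, and the trace measures conservativeness.

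### 1.2 Computational Complexity of Moment-Based Methods

The proposed method stores one matrix and adds one second-order cone constraint to the program. Its update takes $O(m^2)$ operations. The exception is a step at which the decision has no exposure to the uncertainty, which also needs a separating hyperplane and a linear solve. Table 1 compares methods with this update time.

**Table 1.** Moment-based methods with $O(m^2)$ update time.

| Method | Data | Loss in risk level against known moments |
|---|---|---|
| Corrected sample moments [1] | i.i.d., bounded support | vanishes asymptotically |
| Multivariate sampled Chebyshev [5] | i.i.d. | factor of order $m$ |
| Sample moments, right-hand side tuned by feedback | time-varying | factor $\Omega(m)$ in the worst case (Theorem 8) |
| This paper | time-varying, under an unknown envelope | factor $1+O(\varepsilon)$ on average, against the envelope |

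### 1.3 Contributions

1. We give a moment-based method whose violations are bounded on every time window of every data sequence. On average, it is almost no more conservative than the constraint built from any slowly shrinking upper bound on the second moments (Theorem 3 and Corollary 5).
2. If the true moments vary slowly and the kurtosis is bounded, the method matches the known-moment constraint at almost every individual step (Corollary 6).
3. For a fixed right-hand side, bounded costs and an available riskless decision, a variant has expected regret $\tilde O(m\sqrt{T/\alpha})$. The benchmark is the sequence of robust optima for a fixed second-moment bound, however much these optima move (Theorem 7).
4. We prove two lower bounds. Methods that use past programs only to rescale the decision lose a factor $\Omega(m)$, and every method needs $\Omega(m^2/\alpha)$ steps to be within a constant factor (Theorems 8 and 9).

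## 2 Distributionally Robust Chance Constraints

Let $a\in\mathbb R^m$ be the random vector, and put $d=m+1$ and $z=(a,1)\in\mathbb R^d$. A decision $x=(\bar x,x_d)\in\mathbb R^d$ is *violated* if $z^\top x>0$. Thus $-x_d$ is the right-hand side, and it may be a decision variable. Throughout, $0<\alpha\le 1/2$.

For a $d\times d$ matrix $M\succ0$, let $\mathcal P(M)$ be the set of distributions with $\mathbb E[zz^\top]\preceq M$. Define the *Chebyshev risk*

$$r_M(x)=\sup\Big\{\frac1{u^\top M^{-1}u}\;:\;u_d=1,\ u^\top x>0\Big\},\qquad \sup\emptyset=0 .$$

Every $M\succ0$ can be written uniquely as

$$M=w\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix},\qquad w>0,\quad \Sigma\succ0. \tag{1}$$

The next lemma restates the classical reformulation [2, 3]. Appendix A includes a proof.

**Lemma 1.** *If $w\ge1$, then $\sup_{P\in\mathcal P(M)}P(z^\top x>0)=\min\{1,r_M(x)\}$. If $w>\alpha$, then $r_M(x)\le\alpha$ is equivalent to*

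$$\mu^\top\bar x+x_d+\sqrt{\frac{w-\alpha}{\alpha}}\,\sqrt{\bar x^\top\Sigma\bar x}\le0. \tag{2}$$

*If $w\le\alpha$, then $r_M(x)\le \alpha$ for every $x$.*

For $w=1$, inequality (2) is the usual constraint with mean $\mu$ and covariance $\Sigma$.

**The sequential problem.** At step $t$, a nonempty compact convex set $X_t\subset\mathbb R^d$ and a continuous convex cost $f_t$ are revealed. The method chooses $x_t\in X_t$ at cost $F_t=f_t(x_t)$ and then observes $z_t=(a_t,1)$. It may instead abstain, which we record as $x_t=0$ and $F_t=+\infty$.

Let $I_t$ be the indicator of $z_t^\top x_t>0$, and let $V_T=\sum_{t\le T}I_t$. Let $\mathcal F_t$ contain everything that precedes the observation of $z_t$, including the current program and decision. All choices are taken to be measurable.

The conditional mean and covariance are collected in $G_t=\mathbb E[z_tz_t^\top\mid\mathcal F_t]$. A *$\lambda$-envelope* is a sequence of $\mathcal F_t$-measurable matrices $\Omega_t\succ0$ such that

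$$G_t\preceq\Omega_t,\qquad \Omega_{t+1}\succeq(1-\lambda)\Omega_t .$$

An envelope may grow abruptly, and the true moments may change arbitrarily below it. There are two basic examples.

- If the true moments are nondegenerate and vary slowly, one can take $\Omega_t=G_t$.
- Suppose the covariances stay below some $\Sigma$, and the means stay within Mahalanobis distance $\delta$ of some $\mu$. Then (1) with $w=(1+\delta)^2$ is a constant envelope.

The method is never told an envelope.

**Conservativeness.** Given an envelope, define

$$\alpha_t=\inf\{r_{\Omega_t}(x):x\in X_t,\ f_t(x)<F_t\},\qquad C_T=\mathbb E\Big[\frac1T\sum_{t=1}^T\frac{\alpha}{\alpha_t}\Big],$$

with $\inf\emptyset=+\infty$. Thus $\alpha_t$ is the least robust risk that someone who knows $\Omega_t$ must accept in order to beat our cost.

The exact robust optimum at level $\alpha$ has $\alpha_t\ge\alpha$, and hence $C_T\le1$. In general, for $K\ge1$, the exact robust optimum at level $\alpha/K$ is cheaper than our decision on an expected fraction at most $C_T/K$ of the steps. Our goal is to have $V_T\approx\alpha T$ and $C_T\approx1$ together.

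## 3 Data-Driven Guarantees

The method keeps a matrix $M_t\succ0$ and solves

$$\min\{f_t(x):x\in X_t,\ r_{M_t}(x)\le\alpha\}. \tag{3}$$

It abstains if (3) is infeasible. This cannot happen when $X_t$ contains a riskless decision, that is, one with $\bar x=0$ and $x_d\le0$.

The solution singles out one direction that certifies both its safety and its optimality.

**Lemma 2.** *There is a vector $y_t$ with $y_t^\top M_ty_t=1$ such that, with $g_t=M_ty_t$:*

*(a) every $u$ with $u_d=1$ and $u^\top x_t>0$ satisfies $u^\top y_t\ge\alpha^{-1/2}$;*

*(b) for every $\Omega\succ0$, every $x\in X_t$ with $f_t(x)<F_t$ satisfies $r_\Omega(x)\ge\alpha/(g_t^\top\Omega^{-1}g_t)$.*

See Appendix A for the proof. In the usual case, $w>\alpha$ and $\bar x_t\ne0$, these vectors are explicit. Write $M_t$ as in (1), and put $\kappa=\sqrt{w/\alpha-1}$ and $\sigma=\sqrt{\bar x_t^\top\Sigma\bar x_t}$. Then

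$$g_t=\sqrt\alpha\,\Big(\mu+\frac{\kappa\Sigma\bar x_t}{\sigma},\,1\Big),\qquad y_t^\top(a,1)=\frac{\sqrt\alpha}{w}\Big(1+\frac{\kappa\,(a-\mu)^\top\bar x_t}{\sigma}\Big). \tag{4}$$

Up to scaling, $g_t$ is the worst-case scenario for $x_t$.

### 3.1 General Guarantees

Fix a deterministic $M_1\succ0$, a step size $\theta\in(0,1]$, a forgetting rate $\lambda\in(0,1/2]$ and a clipping level $L\ge1$. After observing $z_t$, set

$$\gamma_t=\theta\alpha,\qquad \tilde z_t=z_t\min\Big\{1,\frac{\sqrt{L/\alpha}}{|y_t^\top z_t|}\Big\},$$

and update

$$\begin{gathered}
s_t=y_t^\top\tilde z_t,\qquad h_t=\frac{(1-\gamma_t)g_t+\gamma_ts_t\tilde z_t}{\sqrt{1-\gamma_t+\gamma_ts_t^2}},\\[2pt]
M_{t+1}=(1-\lambda)\big(M_t-g_tg_t^\top+h_th_t^\top\big)+\lambda M_1 .
\end{gathered} \tag{5}$$

Ordinary exponential averaging would replace $M_t$ by $B=(1-\gamma_t)M_t+\gamma_t\tilde z_t\tilde z_t^\top$. The matrix in parentheses in (5) is the BFGS update of $M_t$ that agrees with $B$ on the single vector $y_t$. A quiet sample therefore lowers the estimate only along the direction that the decision has tested.

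The magnitude of the data enters only through

$$\ell_t=\ln\Big[\frac1\lambda\Big(1+\sum_{i\le t}(1-\lambda)^{t-i}z_i^\top M_1^{-1}z_i\Big)\Big].$$

If $\mathbb E[z_i^\top M_1^{-1}z_i]\le \beta$ for all $i$, Jensen's inequality gives $\mathbb E\ell_t\le\ln\big((1+\beta)/\lambda^2\big)$.

**Theorem 3.** *The method (3), (5) has the following properties.*

*(a) For every sequence of programs and data, and every window of $W$ steps ending at step $t$,*

$$\sum_{i=t-W+1}^{t}I_i\le\Big(1+\frac\theta2\Big)^2\Big(\alpha W+\frac{d\,(2\lambda W+\ell_t)}{\theta}\Big).$$

*(b) For every $\lambda$-envelope and every constant $\tau$ with $\operatorname{tr}(\Omega_t^{-1}M_1)\le\tau$ for all $t$,*

$$C_T\le1+2\theta Lm+\frac{\tau\,(\lambda+1/T)}{\theta\alpha}.$$

Part (a) makes no probabilistic assumption. It includes any steps at which $w\le\alpha$ and the constraint is void. Part (b) holds for all envelopes at once.

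The proof rests on the next lemma. We state it in any dimension $n$ and with variable step sizes, because Section 4 uses it again.

**Lemma 4.** *Run (5) in $\mathbb R^n$ with any $\mathcal F_t$-measurable $\gamma_t\in[0,1/2]$ and $y_t$ satisfying $y_t^\top M_ty_t=1$, where $g_t=M_ty_t$. Suppose that $\tilde z_t=\chi_tz_t$ with $\chi_t\in[0,1]$, and that $\gamma_ts_t^2\le c$ for a constant $c$. Then $M_t\succeq\lambda M_1$, and:*

*(a) on every window of $W$ steps ending at $t$,*

$$\sum_i\ln(1+\gamma_is_i^2)\le\sum_i\gamma_i(1+\gamma_i)+n(2\lambda W+\ell_t);$$

*(b) for every $\lambda$-envelope with $\operatorname{tr}(\Omega_t^{-1}M_1)\le\tau$, the numbers $q_t=g_t^\top\Omega_t^{-1}g_t$ satisfy*

$$\mathbb E\sum_{t\le T}\gamma_t\big(q_t-1-2c(n-1)\big)\le\tau(1+\lambda T).$$

By Lemma 2, a violation forces $s_t^2\ge1/\alpha$, while $\alpha/\alpha_t\le q_t$ at every step. The two parts of Lemma 4 therefore give the two parts of Theorem 3. Appendix B has the full proofs.

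The parameters can all be set from one accuracy $\varepsilon$.

**Corollary 5.** *Let $\varepsilon\in(0,1]$. Run the method at level $\alpha'=e^{-3\varepsilon}\alpha$ with $L=1$, $\theta=\varepsilon/d$ and $\lambda=\alpha'\varepsilon^2/d^2$. Then every window of $W$ steps ending at $t$ contains at most*

$$\alpha W+\frac{2d^2\ell_t}{\varepsilon}$$

*violations. For every $\lambda$-envelope with $\Omega_t\succeq M_1$ and every $T\ge1/\lambda$, the conservativeness relative to level $\alpha$ satisfies $C_T\le e^{7\varepsilon}$.*

*Proof.* We have $(1+\theta/2)^2\le e^{\varepsilon/2}$ and $d\lambda/\theta=\alpha'\varepsilon$. Theorem 3(a) bounds the number of violations by $e^{\varepsilon/2}\big((1+2\varepsilon)\alpha'W+d^2\ell_t/\varepsilon\big)$, which gives the first claim. Theorem 3(b) with $\tau=d$ bounds the mean of $\alpha'/\alpha_t$ by $1+4\varepsilon$. Multiply by $e^{3\varepsilon}$. ∎

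The condition $\Omega_t\succeq M_1$ is mild, since a very small $M_1$ costs only a logarithm in $\ell_t$.

**Remark 1.** The leading constant $1$ in Theorem 3(b) cannot be lowered. Let $m=1$, $\alpha<1/2$ and $\Omega_t=I$. Maximize $\bar x\in[0,b]$ with $x_d=-1$, where $b^2/(1+b^2)\ge2\alpha$. Then $\alpha_t=r_I(x_t)$ unless $\bar x_t=b$.

By Lemma 1, for any $\delta\in(0,1)$ the data can violate $x_t$ with conditional probability at least $(1-\delta)r_I(x_t)$. Suppose that $\mathbb EV_T\le(1-\delta)\alpha T$, and let $\varphi$ be the expected fraction of steps with $\bar x_t=b$. The Cauchy–Schwarz inequality gives $(1-\varphi)^2\le C_T(1-2\varphi)$, so $C_T\ge1$.

### 3.2 Slowly Varying Moments

Theorem 3 concerns time averages. When the envelope is exact and the tails are moderate, the averages force a conclusion about individual steps. This extends the convergence property of [1] to dependent, drifting and unbounded data.

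**Corollary 6.** *Fix $m,\alpha,\tau,\beta,k$ and $\delta\in(0,1]$. Suppose that $\Omega_t=G_t$ is a $\lambda$-envelope and that, for all $t$ and $u$,*

$$\operatorname{tr}(G_t^{-1}M_1)\le\tau,\qquad \mathbb E[z_t^\top M_1^{-1}z_t]\le \beta,\qquad \mathbb E[(u^\top z_t)^4\mid\mathcal F_t]\le k\,(u^\top G_tu)^2 .$$

*Take $\theta=\sqrt{\lambda/\alpha}$, $L=\lambda^{-1/4}$ and $T\ge1/\lambda$. As $\lambda\to0$, the expected fraction of steps $t\le T$ at which*

$$r_{G_t}(x_t)\le(1+\delta)\alpha\qquad\text{and}\qquad\alpha_t\ge\frac{\alpha}{1+\delta}$$

*tends to $1$, uniformly over such processes.*

*Proof.* Put $v_t=y_t^\top G_ty_t$. For a violating $u$, Lemma 2(a) gives $1/\alpha\le(u^\top y_t)^2\le v_t\,u^\top G_t^{-1}u$. Hence $r_{G_t}(x_t)\le\alpha v_t$. Also $\alpha_t\ge\alpha/q_t$. It therefore suffices to show that $v_t$ and $q_t$ rarely exceed $1+\delta$.

Since $\ln(1+\gamma_ts_t^2)\ge\gamma_ts_t^2/(1+\theta L)$, Lemma 4 shows that the time averages of $\mathbb Es_t^2$ and $\mathbb Eq_t$ are both at most $1+o(1)$.

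Let $\bar v_t=\min\{v_t,3\}$ and $\xi=\sqrt{\bar v_t/v_t}\;y_t^\top z_t$. Then $s_t^2\ge\min\{\xi^2,L/\alpha\}\ge\xi^2-\alpha\xi^4/L$, so $\mathbb E[s_t^2\mid\mathcal F_t]\ge\bar v_t-9k\alpha/L$. Thus the time average of $\mathbb ED_t$ is at most $o(1)$, where $D_t=\bar v_t+q_t-2$.

Finally, $v_tq_t\ge(y_t^\top g_t)^2=1$. This implies $D_t\ge0$ always, and $D_t\ge\delta^2/2$ whenever $v_t$ or $q_t$ exceeds $1+\delta$. Markov's inequality completes the proof. ∎

## 4 Guarantees for a Fixed Right-Hand Side

When the right-hand side is a positive constant, the total cost can be compared directly.

In this section, decisions lie in compact convex sets $X_t\subset\mathbb R^m$ containing $0$. The costs $f_t:X_t\to[0,1]$ are convex and continuous, and a violation means $a_t^\top x_t>1$. Suppose that

$$\mathbb E[a_ta_t^\top\mid\mathcal F_t]\preceq\Omega\quad\text{for all }t, \tag{6}$$

for an unknown fixed $m\times m$ matrix $\Omega\succ0$. The means need not be zero or constant.

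Over this ambiguity set, the worst-case violation probability is $\min\{1,x^\top\Omega x\}$. The upper bound is Markov's inequality. It is approached by distributions with one atom at $0$ and one just beyond $\Omega x/(x^\top\Omega x)$. The robust optimum at step $t$ is therefore

$$\mathrm{OPT}_t=\min\{f_t(x):x\in X_t,\ x^\top\Omega x\le\alpha\}.$$

We combine update (5) with a price on risk, which is driven by a virtual queue as in [13]. Fix a horizon $T\ge9/\alpha$ and an $m\times m$ matrix $M_1\succ0$. Put $\lambda=1/T$, $\eta=\sqrt{\alpha/T}$, $\nu=\eta/\alpha^2$ and $Q_1=0$. At step $t$:

1. Set $p_t=\min\{Q_t,3/\alpha\}$. Let $x_t$ minimize $f_t(x)+p_t\,x^\top M_tx$ over $X_t$, and put $\rho_t=x_t^\top M_tx_t$.
2. Apply (5) in $\mathbb R^m$ with $\gamma_t=\eta p_t\rho_t$, $y_t=x_t/\sqrt{\rho_t}$ and $\tilde z_t=a_t\min\{1,1/|a_t^\top x_t|\}$. If $x_t=0$, use any normalized $y_t$.
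3. Set $Q_{t+1}=\max\{0,\,Q_t+\nu(I_t-\alpha)\}$.

**Theorem 7.** *Let $\ell=\ln\big[T\big(1+\sum_{t\le T}a_t^\top M_1^{-1}a_t\big)\big]$. On every sequence of such programs and data,*

$$V_T\le\alpha T+3m\ell\sqrt{\alpha T}.$$

*For every $\Omega$ satisfying (6),*

$$\mathbb E\sum_{t\le T}\big(f_t(x_t)-\mathrm{OPT}_t\big)\le\big(2\operatorname{tr}(\Omega^{-1}M_1)+13\,m\,\mathbb E\ell\big)\sqrt{T/\alpha}.$$

See Appendix C for the proof. The bound has no term for the variation of the programs, of their solutions, or of the true moments.

## 5 Lower Bounds: Allocating Bets among Changing Wagers

We give two betting examples with right-hand side $1$. In both, the conditional mean is zero. The envelope is a constant matrix $\Omega=\operatorname{diag}(\Sigma,1)$, so that

$$r_\Omega(\bar x,-1)=\frac{\bar x^\top\Sigma\bar x}{1+\bar x^\top\Sigma\bar x}\le\bar x^\top\Sigma\bar x. \tag{7}$$

The pairs (program, sample) are i.i.d. over time. The only difficulty is that the covariance of each sample depends on its program.

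### 5.1 Methods Driven by the Samples

Call a method *sample-driven* if $\bar x_t=c_tv_t$, where the vector $v_t$ depends only on the current program, the past samples and independent randomness. The scale $c_t\ge0$ may depend on the entire past and even on the true distribution.

**Theorem 8.** *Let $m$ be even, $\alpha\le1/32$ and $T\ge1$. For every sample-driven method, there is an instance with $\|a_t\|\le1$ and a constant envelope $\Omega\succeq(\alpha/m)I$ on which*

$$\mathbb EV_T>2\alpha T\qquad\text{or}\qquad C_T\ge m/512 .$$

The instance maximizes the total stake on two wagers. Consider any constraint $\psi_t(\bar x)\le b_t$, where $\psi_t$ is continuous, positively homogeneous and built from past samples, and $b_t>0$ is tuned by feedback. The resulting program has a sample-driven optimum: a multiple of the split of one unit that minimizes $\psi_t$.

The theorem therefore covers the constraint of [1], sliding windows, exponential forgetting and robust covariance estimators. On the same instances, Corollary 5 gives $C_T\le e^{7\varepsilon}$ for all large $T$.

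### 5.2 Arbitrary Methods

Now allow any randomized method that sees the programs and the past samples, with no limit on time or memory.

**Theorem 9.** *There is a universal constant $c>0$ with the following property. Let $m\ge1/c$ be even, $\alpha\le1/64$ and $T\le cm^2/\alpha$. For every method, there is an instance with a constant envelope $(\alpha/m)I\preceq\Omega\preceq m^2I$ on which*

$$\mathbb EV_T>2\alpha T\qquad\text{or}\qquad C_T\ge\frac{c\,m}{\sqrt{\alpha T}} .$$

Both proofs are in Appendix D.

On this class of envelopes, having $\mathbb EV_T\le2\alpha T$ together with a bounded $C_T$ thus requires $T=\Omega(m^2/\alpha)$. Corollary 5, with fixed $\varepsilon$ and $M_1=(\alpha/m)I$, achieves both once $T$ is of order $m^2\ln(m/\alpha)/\alpha$.

## 6 Conclusion

The dimension-free safety factor of moment-based chance constraints can be attained, on average over time, when the moments change arbitrarily below an unknown, slowly shrinking envelope. One matrix and one cone constraint suffice, provided that the matrix is updated along the direction that certifies each decision. Estimates built from the samples alone cannot do this.

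The general guarantees concern violation frequencies and average conservativeness. Statements about individual steps are proved only under the assumptions of Corollary 6. We do not know the optimal dependence on $\varepsilon$, or whether an efficient method can achieve the regret bound of Theorem 7 when the right-hand side is a decision variable.

## Appendix A. Proofs of Lemmas 1 and 2

For $u=(v,1)$ and $u'=(v',1)$, inverting (1) gives

$$u'^\top M^{-1}u=\frac{1+(v'-\mu)^\top\Sigma^{-1}(v-\mu)}{w}. \tag{8}$$

**Proof of Lemma 1.** By (8), $r_M(x)\le\alpha$ says that $v^\top\bar x+x_d\le0$ whenever $(v-\mu)^\top\Sigma^{-1}(v-\mu)<w/\alpha-1$. This is (2) if $w>\alpha$, and it is vacuous otherwise.

Let $P\in\mathcal P(M)$ violate $x$ with probability $\pi>0$, and put $u=\mathbb E[z\mid z^\top x>0]$. Then $u^\top x>0$ and $\pi uu^\top\preceq M$, so $\pi\le r_M(x)$.

Conversely, let $w\ge1$ and $0<\pi<\min\{1,r_M(x)\}$. There is a violating $u$ with $N=M-\pi uu^\top\succeq0$, and $N_{dd}\ge1-\pi$. With $u'=Ne_d/N_{dd}$, we have $N\succeq N_{dd}u'u'^\top$. The distribution with mass $\pi$ at $u$ and mass $1-\pi$ at $u'$ therefore belongs to $\mathcal P(M)$. ∎

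**Proof of Lemma 2.** Write $M=M_t$ and $K=\{x\in X_t:f_t(x)<F_t\}$. If $w\le\alpha$, then $K$ is empty and $y_t=e_d/\sqrt w$ works.

Let $w>\alpha$, and put

$$U=\{u:u_d=1,\ u^\top M^{-1}u\le1/\alpha\},\qquad \mathcal C=\{x:u^\top x\le0\text{ for all }u\in U\}.$$

By Lemma 1, $\mathcal C=\{x:r_M(x)\le\alpha\}$. The convex set $K$ is thus disjoint from the cone $\mathcal C$, and in particular $0\notin K$.

We claim that some $u\in U$ maximizes $u^\top x_t$ over $U$ and satisfies $u^\top x\ge0$ on $K$. If $K$ is empty, take any maximizer.

Otherwise, separate $K$ from $\mathcal C$ by a nonzero vector that is nonnegative on $K$ and nonpositive on $\mathcal C$. This vector lies in the polar of $\mathcal C$, which is the closed cone generated by $U$. It can therefore be scaled to a point $u\in U$. If the method abstains, then $x_t=0$ and $u$ is trivially a maximizer. If not, convexity of $f_t$ puts $x_t$ in the closure of $K$. Since also $x_t\in\mathcal C$, we get $u^\top x_t=0$, which is the maximum over $U$. This proves the claim.

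Set $g_t=u/\sqrt{u^\top M^{-1}u}$ and $y_t=M^{-1}g_t$.

For (b), let $x\in K$. Since $x\neq0$ and $u^\top x\ge0$, the point $u$ is a limit of points with last coordinate $1$ that violate $x$. Hence

$$r_\Omega(x)\ge\frac1{u^\top\Omega^{-1}u}\ge\frac{\alpha}{g_t^\top\Omega^{-1}g_t}.$$

For (a), suppose first that $\bar x_t=0$. Then the last coordinate of $x_t$ is nonpositive, and nothing violates $x_t$. Otherwise the maximizer is $u=(\mu+\kappa\Sigma\bar x_t/\sigma,1)$, and (8) gives (4). If $(a,1)$ violates $x_t$, then $(a-\mu)^\top\bar x_t>\kappa\sigma$ by (2). So (4) yields $y_t^\top(a,1)>\sqrt\alpha\,(1+\kappa^2)/w=\alpha^{-1/2}$. ∎

## Appendix B. Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Let $N_t=M_t-g_tg_t^\top+h_th_t^\top$. We omit the index $t$ when considering one step. For any vector $v$, the Cauchy–Schwarz inequality gives

$$(v^\top h)^2\le(1-\gamma)(v^\top g)^2+\gamma(v^\top z)^2. \tag{9}$$

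*(a) The determinant.* Choose coordinates in which $M=I$ and $y=g=e_1$. Then $N=AA^\top$, where $A$ has columns $h,e_2,\dots,e_n$. Thus $N\succ0$, and in any coordinates

$$\frac{\det N}{\det M}=(y^\top h)^2=1-\gamma+\gamma s^2\ge(1-\gamma)(1+\gamma s^2).$$

It follows that $M_t\succeq\lambda M_1$ for all $t$, and that $\det M_{t+1}\ge(1-\lambda)^n\det N_t$. Using $-\ln(1-\gamma)\le\gamma(1+\gamma)$ and $-\ln(1-\lambda)\le2\lambda$, we obtain

$$\ln(1+\gamma_ts_t^2)\le\gamma_t(1+\gamma_t)+2n\lambda+\ln\det M_{t+1}-\ln\det M_t. \tag{10}$$

By (9), $N_t\preceq M_t+z_tz_t^\top$. Induction then gives

$$M_{t+1}\preceq M_1+\sum_{i\le t}(1-\lambda)^{t-i}z_iz_i^\top\preceq\lambda e^{\ell_t}M_1 .$$

So $\ln\det M$ increases by at most $n\ell_t$ over any window ending at $t$. Summing (10) proves (a).

*(b) The trace.* Let $\Phi_t=\operatorname{tr}(\Omega_t^{-1}M_t)$. Condition on $\mathcal F_t$ and choose coordinates in which $\Omega_t=I$. Then $q=\|g\|^2$ and $\mathbb E[zz^\top\mid\mathcal F_t]\preceq I$.

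Let $v=g/\|g\|$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. By (9),

$$\mathbb E[(v^\top h)^2\mid\mathcal F_t]\le(1-\gamma)q+\gamma .$$

Since $\Pi g=0$,

$$\|\Pi h\|^2=\frac{\gamma^2s^2\,\|\Pi\tilde z\|^2}{1-\gamma+\gamma s^2}\le2\gamma c\,\|\Pi z\|^2,\qquad \mathbb E\big[\|\Pi z\|^2\mid\mathcal F_t\big]\le n-1 .$$

Adding the two components gives

$$\mathbb E[\operatorname{tr}(\Omega_t^{-1}N_t)\mid\mathcal F_t]\le\Phi_t-\gamma_t\big(q_t-1-2c(n-1)\big).$$

The envelope condition gives $(1-\lambda)\Omega_{t+1}^{-1}\preceq\Omega_t^{-1}$. Hence $\Phi_{t+1}\le\operatorname{tr}(\Omega_t^{-1}N_t)+\lambda\tau$. Since $0\le q_t\le\Phi_t$, all terms are integrable by induction. Take expectations and sum, using $\Phi_1\le\tau$ and $\Phi_{T+1}\ge0$. ∎

**Proof of Theorem 3.** Apply Lemma 4 with $n=d$, $\gamma_t=\theta\alpha$ and $c=\theta L$.

If $I_t=1$, then $s_t^2\ge1/\alpha$ by Lemma 2(a) and $L\ge1$. So each violation contributes at least $\ln(1+\theta)\ge\theta/(1+\theta/2)$ to the left side of Lemma 4(a), and the other terms are nonnegative. Since $1+\gamma_t\le1+\theta/2$, part (a) follows.

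Lemma 2(b) gives $\alpha/\alpha_t\le q_t$. Dividing Lemma 4(b) by $\theta\alpha T$ proves part (b). ∎

## Appendix C. Proof of Theorem 7

Comparing $x_t$ with $0$ gives $p_t\rho_t\le1$, so $\gamma_t\le\eta\le\alpha/3$. Moreover,

$$\gamma_ts_t^2=\eta p_t\min\{(a_t^\top x_t)^2,1\}\le c:=3\eta/\alpha\le1 .$$

We have $\ell\ge\ln T>2$ and $\ell\ge\ell_t$ for all $t\le T$. On every window, Lemma 4(a) therefore yields

$$\sum_tI_t\ln(1+\eta p_t)\le\eta(1+\eta)\sum_tp_t\rho_t+2m\ell. \tag{11}$$

*Violations.* The queue recursion gives $V_T-\alpha T\le Q_{T+1}/\nu$. Let $t_0\le T+1$ be the last index with $Q_{t_0}<3/\alpha$. Let $W$ and $V'$ count the steps and the violations with $t_0<t\le T$.

On these steps $p_t=3/\alpha$, and the queue is not truncated at zero. Hence

$$Q_{T+1}\le3/\alpha+\nu+\nu(V'-\alpha W).$$

Since $\ln(1+c)\ge2c/3=2\eta/\alpha$, inequality (11) gives $V'\le\alpha W+m\ell\alpha/\eta$. Now $1/(\alpha\nu)=\alpha/\eta=\sqrt{\alpha T}$, so

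$$V_T-\alpha T\le1+(3+m\ell)\sqrt{\alpha T}\le3m\ell\sqrt{\alpha T}.$$

*Cost.* Let $x_t^*$ attain $\mathrm{OPT}_t$. The first-order optimality condition for $x_t$ gives

$$f_t(x_t)-f_t(x_t^*)\le2p_t(M_tx_t)^\top(x_t^*-x_t).$$

Since $M_tx_t=\sqrt{\rho_t}\,g_t$, we have

$$2(M_tx_t)^\top x_t^*\le\rho_tq_t+x_t^{*\top}\Omega x_t^*\le\rho_tq_t+\alpha .$$

Therefore

$$f_t(x_t)-\mathrm{OPT}_t\le p_t\rho_t(q_t-1)+p_t(I_t-\rho_t)+p_t(\alpha-I_t).$$

We sum the three terms separately. Put $\tau=\operatorname{tr}(\Omega^{-1}M_1)$ and $S=\sqrt{T/\alpha}$, so that $S=1/\eta=\eta T/\alpha=\nu\alpha T$.

For the first term, Lemma 4(b) gives

$$\mathbb E\sum_t p_t\rho_t(q_t-1)\le\frac{2\tau}\eta+2cmT=(2\tau+6m)S .$$

For the second, (11) and $\ln(1+u)\ge u-u^2/2$ give

$$\sum_tp_t(I_t-\rho_t)\le\eta T+\frac{2m\ell}\eta+\frac\eta2\sum_tp_t^2I_t\le\Big(\frac12+2m\ell\Big)S+\frac92\nu V_T .$$

For the third, let $\Psi(Q)=\int_0^{\max\{Q,0\}}\min\{u,3/\alpha\}\,du$. Its derivative is $1$-Lipschitz, so

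$$\Psi(Q_{t+1})\le\Psi(Q_t)+\nu p_t(I_t-\alpha)+\tfrac12\nu^2(I_t-\alpha)^2 .$$

Since $\Psi\ge0=\Psi(Q_1)$, summing gives $\sum_tp_t(\alpha-I_t)\le\tfrac12\nu V_T+\tfrac12S$.

Finally, $\nu\sqrt{\alpha T}=1/\alpha\le S/3$, so the violation bound gives $\nu V_T\le(1+m\ell)S$. The expected total is at most

$$(2\tau+6m+6+7m\,\mathbb E\ell)\,S\le(2\tau+13m\,\mathbb E\ell)\,S .$$

∎

## Appendix D. Proofs of Theorems 8 and 9

**Proof of Theorem 8.** Put $\pi=32\alpha$, and let $H\subset\{1,\dots,m\}$ have size $m/2$. At each step, draw $j\in H$ and $i\notin H$ uniformly and independently of the past. The program maximizes $\bar x_i+\bar x_j$ over vectors $\bar x\ge0$ supported on $\{i,j\}$ with $\bar x_i+\bar x_j\le3$. It reveals only the unordered pair $\{i,j\}$.

With an independent fair sign, the sample is

$$a_t=\begin{cases}0&\text{with probability }1-\pi,\\ \pm e_j&\text{with probability }\pi/2,\\ \pm e_k,\ k\text{ uniform outside }H,&\text{with probability }\pi/2.\end{cases}$$

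The conditional covariance is bounded by the diagonal matrix $\Sigma$ with entries $\pi/2$ on $H$ and $\pi/m$ outside $H$.

Now choose $H$ uniformly at random. Without the programs, the samples are i.i.d., and each $\pm e_k$ has probability $\pi/(2m)$ whatever $H$ is. So, given the past samples and the current program, either index of the pair is equally likely to be $j$. A sample-driven method therefore has $\bar x_{t,j}\ge\bar x_{t,i}$ with probability at least $1/2$.

On that event there are two cases.

- If $\bar x_{t,j}>1$, the conditional probability of violation is at least $\pi/4=8\alpha$.
- Otherwise the total stake is at most $2$, and $\bar x=be_i$ is strictly better for every $b\in(2,3]$. By (7), $\alpha_t\le4\pi/m$, so $\alpha/\alpha_t\ge m/128$.

Averaging over $t$, we find that

$$\frac{\mathbb EV_T}{8\alpha T}+\frac{128}{m}\,C_T\ge\frac12$$

holds on average over $H$, and hence for some $H$. If $\mathbb EV_T\le2\alpha T$ for this $H$, then $C_T\ge m/512$. ∎

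**Proof of Theorem 9.** Put $k=m/2$, $\pi=64\alpha$ and $b^2=k/\sqrt{\pi T}$. For small enough $c$, we have $b\ge4$.

An instance is given by vectors $R_1,\dots,R_k\in\mathbb R^k$, which are the rows of a matrix $R$. Write $\bar x=(x',x'')\in\mathbb R^k\times\mathbb R^k$. At each step an index $i$ is drawn uniformly, and the program maximizes $x'_i$ over $\|\bar x\|\le5\sqrt k$. With probability $1-\pi$ the sample is $0$. Otherwise it is

$$a_t=\pm(b\,e_i,\ bR_i+\xi_t),\qquad \xi_t\sim N(0,I_k),$$

with a fair sign. The conditional covariance is bounded by the matrix $\Sigma$ defined by

$$\bar x^\top\Sigma\bar x=\pi\big(b^2\|x'+Rx''\|^2+\|x''\|^2\big).$$

Call $R$ *regular* if $1/2\le\|R_j\|\le2$ for all $j$. In that case $\|R\|_{\rm op}\le2\sqrt k$, so

$$\frac{\pi}{9k}I\preceq\Sigma\preceq\pi(5kb^2+1)I .$$

This gives the stated bounds on $\Omega$.

*What knowledge of $\Sigma$ allows.* For regular $R$, take $x''=-4R_i/(b\|R_i\|^2)$ and $x'=-Rx''$. This decision has norm at most $\sqrt{16k+4}\le5\sqrt k$ and value $4/b$. By (7), its Chebyshev risk is at most $64\pi/b^2$. Therefore

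$$x'_{t,i}\le3/b\quad\Longrightarrow\quad\alpha/\alpha_t\ge2^{-12}b^2. \tag{12}$$

*What a method can do.* Draw the $R_j$ independently from $N(0,I_k/k)$. Given the method's information at step $t$, the vector $R_i$ is Gaussian with some mean $\hat R$.

Suppose $n$ nonzero samples with the current index have been seen. The Gaussian posterior formula gives $\mathbb E[\|\hat R\|^2\mid n]=nb^2/(k+nb^2)$. Since $\mathbb En\le\pi T/k$,

$$\mathbb E\|\hat R\|^2\le\frac{\pi Tb^2}{k^2}=\frac1{b^2},\qquad\text{so}\qquad\Pr\big(\|\hat R\|>2/b\big)\le\frac14 .$$

Suppose the method chooses $x'_i>\|\hat R\|+1/b$. Given its information, $Z=bx'_i+(bR_i+\xi_t)^\top x''$ is Gaussian, with mean $b(x'_i+\hat R^\top x'')$ and variance at least $\|x''\|^2$. If $\|x''\|\le1$, the mean exceeds $1$. Otherwise the variance exceeds $1$. In both cases $\Pr(|Z|>1)\ge1/4$, so the probability of violation is at least $\pi/8$. Consequently

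$$\frac8\pi\,\mathbb EI_t+\Pr\big(x'_{t,i}\le3/b\big)\ge\frac34 .$$

Let $J(R)$ be the time average of the left side, computed conditionally on $R$. Then $\mathbb EJ\ge3/4$. Also $J\le9$, because a violation requires a nonzero sample. By chi-square concentration, $R$ fails to be regular with probability at most $1/36$ once $k$ is large. Hence $J(R)\ge1/2$ for some regular $R$.

If $\mathbb EV_T\le2\alpha T$ on this instance, the first term of $J$ is at most $1/4$. So $x'_{t,i}\le3/b$ on an expected fraction at least $1/4$ of the steps. By (12),

$$C_T\ge2^{-14}b^2=2^{-18}\,\frac{m}{\sqrt{\alpha T}} .$$

∎
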